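\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Where Does One-Step Lookahead Sample?\\ Screening and Cumulative Regret of\\ Optimal-Point Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
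This paper asks where optimal-point variance reduction (OVR), a one-step lookahead Bayesian optimization method, places its queries.
OVR selects the input that is most informative about sampled maximizers and has no stated preference for inputs with high function values.
We show that, for Mat\'ern kernels, it nevertheless samples near the optimum, because of a screening inequality for the posterior covariance that holds for every design.
Consequently, unregularized OVR has cumulative regret $\widetilde O(\sqrt T)$ for smoothness $\nu\le2$ and $\widetilde O(T^{1-1/\nu})$ for $\nu>2$, in every dimension and even with one Monte Carlo sample.
These bounds hold in expectation on a torus, and with probability tending to one on a box when the maximizer is interior.
On finite domains, we determine the regret exactly.
With $t^\kappa$ Monte Carlo samples in round $t$, it is almost surely asymptotic to the Lai--Robbins rate multiplied by $1+\kappa$ if $\kappa<3/2$ and by $3/2$ if $\kappa>3/2$.
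In contrast, regularized OVR samples uniformly in the limit whenever its known simple regret bound vanishes.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) maximizes a black-box function by fitting a Gaussian process (GP) and choosing each query through an acquisition function (AF).
Some AFs, such as the upper confidence bound (UCB) \citep{srinivas} and Thompson sampling (TS) \citep{russo}, query inputs that may themselves be optimal.
Their cumulative regret analyses start from this property.

One-step lookahead AFs lack this property, since they value an input for what it reveals about other inputs.
A simple example is optimal-point variance reduction (OVR), which was proposed by Nguyen et al.\ \citep{nguyen} and analyzed by Takeno \citep{takeno}.
OVR draws $M_t$ maximizers from the posterior and queries wherever an observation most reduces the posterior standard deviation (STD) at these points.
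Takeno proved a simple regret bound for a variant with an exploration bonus, regularized OVR (ROVR), and left open both the cumulative regret and the removal of the bonus.
In that analysis, a finite $M_t$ contributes only an error term.

We ask a more basic question: \emph{where does OVR sample, and how does the answer depend on $M_t$?}
Our contributions are as follows.
\begin{enumerate}
\item We prove a screening inequality for Mat\'ern posteriors that needs no condition on the design or the noise level (Theorem~\ref{thm:screen}). It implies that OVR queries far from its sampled maximizers only where the posterior STD is large.
\item We show that unregularized OVR has cumulative regret $\widetilde O(T^{\max\{1/2,\,1-1/\nu\}})$ for every Mat\'ern-$\nu$ kernel and every polynomially bounded $M_t$ (Theorem~\ref{thm:matern}). For $\nu\le2$, this rate improves on the bounds that we know for any AF in general dimension.
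\item On finite domains, we find the exact asymptotic allocations of OVR and ROVR (Theorem~\ref{thm:finite}). The number of Monte Carlo (MC) samples acts as an exploration parameter, and its effect is neither monotone nor continuous.
\end{enumerate}

\subsection{Related Work}

In the Bayesian setting, the classical cumulative regret bound is $\widetilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain \citep{srinivas,russo}.
For Mat\'ern kernels, this is $\widetilde O(T^{(\nu+d)/(2\nu+d)})$ \citep{vakili}.
Iwazaki \citep{iwazaki} obtained $\widetilde O(\sqrt T)$ with high probability for UCB when $2\nu+d\le\nu^2$, by observing that concentrated queries gain little information.
We borrow this idea, together with the cellwise accounting of Janz et al.\ \citep{janz}.
Later work covers all $\nu>2$, with high probability for TS \citep{takenoTS} and in expectation for UCB \citep{pwucb}.
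For $\nu\le2$, the bound in \citep{pwucb} remains the classical one.
In one dimension, $\sqrt T$ is the optimal order up to logarithms for smooth priors \citep{scarlett} and for Brownian motion \citep{wang}.

Truncated variance reduction \citep{bogunovic} and transductive active learning \citep{hubotter} also reduce the variance at potential maximizers, but their guarantees concern the final uncertainty or recommendation.
Information-directed sampling \citep{ids} controls cumulative regret by placing the regret explicitly in its AF.
For finitely many arms, almost sure allocations are known for expected improvement and knowledge gradient \citep{ryzhov} and for TS and UCB \citep{fan}.

The screening effect is the tendency of nearby observations to make distant ones irrelevant \citep{stein}.
The quantitative versions that we know require regularly spaced observations \citep{hangelbroek,schafer}, whereas BO produces strongly clustered ones.
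Our inequality compares the distant covariance with the covariance near the target, and this removes the spacing condition.
Its proof follows the pattern of Caccioppoli estimates with a nonlocal tail \citep{dicastro}.

\section{Preliminary}

\paragraph{Bayesian optimization}
In round $t$, the learner chooses $x_t\in\cX$ and observes $y_t=f(x_t)+\varepsilon_t$, where the $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$.
We write $\cD_t$ for the first $t$ observations and $x^*$ for the maximizer of $f$.

\paragraph{Regularity assumptions}
For continuous domains, we use the following model.
\begin{assumption}\label{as:matern}
Fix $\nu,\ell,r>0$. Let $p=\nu+d/2$ and $a(\omega)=a_0(\omega_0^2+|\omega|^2)^p$, where $\omega_0^2=2\nu/\ell^2$.
The function $f$ is a continuous zero-mean GP with kernel $k(x,x')=\int e^{i\omega\cdot(x-x')}a(\omega)^{-1}d\omega$ on a space $\GG$, where $a_0$ is chosen so that $k(x,x)=1$. One of the following holds.
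\begin{itemize}
\item[] (Box) $\GG=\RR^d$ and $\cX=[0,r]^d$. Then $k$ is the usual Mat\'ern-$\nu$ kernel.
\item[] (Torus) $\cX=\GG=\RR^d/r\ZZ^d$, and frequency integrals are sums over $(2\pi/r)\ZZ^d$. Then $k$ is the normalized periodization of the Mat\'ern-$\nu$ kernel.
\end{itemize}
\end{assumption}
The maximizer is almost surely unique \citep[Lemma~2.6]{kim}.
We denote the distance on $\GG$ by $|x-x'|$ and its balls by $B(z,\rho)$.

\paragraph{Gaussian process model}
Let $\mu_t$, $k_t$, and $\sigma_t^2(x)=k_t(x,x)$ be the posterior mean, covariance, and variance given $\cD_t$.
If the next query is $x$, the variance at $z$ becomes
\[
\sigma_t^2(z\mid x)=\sigma_{t-1}^2(z)-\frac{k_{t-1}(x,z)^2}{\sigma^2+\sigma_{t-1}^2(x)}.
\]
Let $H$ be the reproducing kernel Hilbert space of $k$ on $\GG$.
Its norm is $\|u\|_H^2=\int a|\hat u|^2$ for $u(y)=\int e^{i\omega\cdot y}\hat u(\omega)d\omega$.
We use the standard fact that $k_t$ is the reproducing kernel of $H$ under the inner product
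\begin{equation}\label{eq:ip}
\ip uv_t=\ip uv_H+\sigma^{-2}\sum_{i\le t}u(x_i)v(x_i).
\end{equation}
In particular, $|u(x)|\le\sigma_t(x)\|u\|_t$ and $\|k_t(\cdot,z)\|_H\le\sigma_t(z)$.

\paragraph{Performance measure}
The cumulative regret is $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$.
Positive constants $C,c$ may change between occurrences and do not depend on $T$.
The notation $\widetilde O$ hides a factor $C(\log T)^C$, where $C$ may depend on the model parameters, including $d$.

\section{OVR and regularized OVR}

In round $t$, draw independent paths $g_{t,1},\dots,g_{t,M_t}$ from the posterior given $\cD_{t-1}$, and let $z_{t,m}$ maximize $g_{t,m}$ over $\cX$.
As in the analysis of \citep{takeno}, we assume that this sampling is exact.
The algorithm of \citep{takeno} selects
\[
x_t\in\argmax_{x\in\cX}\{\Gamma_t(x)+c_t\sigma_{t-1}(x)\},
\qquad
\Gamma_t(x)=\frac1{M_t}\sum_{m=1}^{M_t}\bigl(\sigma_{t-1}(z_{t,m})-\sigma_t(z_{t,m}\mid x)\bigr).
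\]
OVR is the case $c_t=0$, and ROVR is the case $c_t>0$. Each summand has the form
\begin{equation}\label{eq:gain}
\sigma_{t-1}(z)-\sigma_t(z\mid x)=\frac{k_{t-1}(x,z)^2}{(\sigma^2+\sigma_{t-1}^2(x))(\sigma_{t-1}(z)+\sigma_t(z\mid x))}.
\end{equation}

\paragraph{Why the kernel matters}
Small information gain does not suffice for sublinear cumulative regret.
Let $\cX=[1/2,1]$ and $f(x)=\theta x$ with $\theta\sim\mathcal N(0,1)$, so that $\gamma_T=O(\log T)$.
The input $x=1$ is the most informative one about every $z$.
Hence, OVR always queries it, even when $\theta<0$, and $\EE R_T=T/\sqrt{8\pi}$.
A positive result must therefore use a property of the kernel that ties information to location.

\section{Analysis}

\subsection{Analysis of the Posterior Covariance}\label{sec:screen}

For Mat\'ern kernels, the required property is the following.

\begin{theorem}[Screening for arbitrary designs]\label{thm:screen}
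Let $k$ be as in Assumption~\ref{as:matern}. There is a constant $C$, depending only on $d,\nu,\ell,r$, with the following property.
For every $t$, all $x_1,\dots,x_t\in\GG$, every $\sigma>0$, every $\rho\in(0,r/4]$, and all $x,z\in\GG$ with $|x-z|\ge\rho$,
\[
k_t(x,z)^2\le C\,\frac{\sigma_t^2(x)}{\rho^{2\nu}}\cdot\frac1{\rho^d}\int_{B(z,\rho)}k_t(y,z)^2\,dy .
\]
\end{theorem}
The proof is in Appendix~\ref{app:screen}.
By Eq.~\eqref{eq:gain}, an input at distance $\rho$ from $z$ can compete with the neighbors of $z$ only if its own STD is at least of order $\rho^\nu$.

\subsection{Regret Analysis for Mat\'ern Kernels}\label{sec:matern}

\begin{theorem}[Cumulative regret bound]\label{thm:matern}
Suppose that Assumption~\ref{as:matern} holds and that OVR runs with $1\le M_t\le(1+t)^{C_0}$ for some constant $C_0$.
Let $\chi=\max\{1/2,1-1/\nu\}$.
\begin{itemize}
\item[(a)] On the torus, $\EE\sum_{t\le T}\sigma_{t-1}^2(x_t)=\widetilde O(1)$ and $\EE R_T=\widetilde O(T^\chi)$.
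\item[(b)] On the box, there is a constant $C$ such that, as $T\to\infty$,
\[
\Pr\bigl(x^*\in(0,r)^d\ \text{and}\ R_T>T^\chi(\log T)^C\bigr)\to0 .
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:matern}.

\paragraph{Proof sketch}
Write $s_t=\sigma_{t-1}(x_t)$ and ignore logarithmic factors.
The $\epsilon$-optimal set of a sample path is covered by a bounded number of cells of side $\epsilon^{1/\nu}$, so the MC samples form a bounded number of clusters.
Applying Theorem~\ref{thm:screen} to the cluster that contributes most to $\Gamma_t(x_t)$ shows that $x_t$ is within distance $s_t^{1/\nu}$ of a sampled maximizer.
Thus, the regret of round $t$ is at most $\sigma_{t-1}(x^*)+s_t^{\min\{1,2/\nu\}}$, and the first term is no larger than $s_t$ on average.
The same localization confines the queries to few cells at each scale, which bounds $\EE\sum_ts_t^2$.

\paragraph{Comparison with existing bounds}
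For $\nu\le2$, the exponent $1/2$ replaces $(\nu+d)/(2\nu+d)$, which tends to one as $d$ grows.
Since $\EE f(x_t)\le\EE\max_x\mu_T(x)$ for $t\le T$, part (a) also gives Bayesian simple regret $\widetilde O(T^{-1/2})$ in this range, without regularization.
For $\nu>2$, our bound is sublinear but weaker than the $\widetilde O(\sqrt T)$ bounds for UCB and TS.
It is $\widetilde O(T^{3/5})$ for the common choice $\nu=5/2$.

\subsection{Regret Analysis for Finite Domains}\label{sec:finite}

On a finite domain, we can identify the leading constant for every fixed $f$.
Let $N_x(T)$ count the queries to $x$ in the first $T$ rounds, and let $\Delta_x=f(x^*)-f(x)$.
We allow $M_t=\infty$, which means that the MC average is replaced by its expectation.

\begin{theorem}[Exact allocation]\label{thm:finite}
Let $\cX$ be finite, and let the kernel matrix on $\cX$ be positive definite. Fix any $f$ with a unique maximizer.
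\begin{itemize}
\item[(a)] Suppose that OVR runs with $\log M_t/\log t\to\kappa\in[0,\infty]\setminus\{3/2\}$. Define
\[
\lambda=\begin{cases}1+\kappa&\text{if }\kappa<3/2,\\ 3/2&\text{if }\kappa>3/2.\end{cases}
\]
Then, almost surely,
\[
\frac{N_x(T)}{\log T}\to\lambda\frac{2\sigma^2}{\Delta_x^2}\quad(x\ne x^*),
\qquad
\frac{R_T}{\log T}\to\lambda\sum_{x\ne x^*}\frac{2\sigma^2}{\Delta_x}.
\]
\item[(b)] Suppose that ROVR runs with any $M_t$ and with $tc_t\to\infty$. Then $N_x(T)/T\to1/|\cX|$ almost surely for every $x$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:finite}.
The theorem covers the squared exponential and Mat\'ern kernels on any finite set.

\paragraph{Effect of the number of MC samples}
The sum in part (a) is the Lai--Robbins constant \citep{lai}.
A fixed number of samples gives $\lambda=1$, the schedule $M_t=\Theta(t)$ considered in \citep{takeno} gives $\lambda=2$, and the exact AF gives $\lambda=3/2$.
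As $\kappa$ increases, $\lambda$ rises toward $5/2$ and then drops to $3/2$.

The reason is that another query to $x^*$ gains about $t^{-3/2}$, while a single MC sample at a suboptimal input makes a query there worth about $1/M_t$.
For $\kappa<3/2$, one sample therefore triggers a query, and exploration continues until the input's posterior probability of being optimal falls to about $1/(tM_t)$.
For $\kappa>3/2$, isolated samples are ignored, and this probability need only fall to about $t^{-3/2}$.

\paragraph{Effect of regularization}
The simple regret bound in \citep{takeno} contains a term of order at least $1/(Tc_T)$.
By part (b), every schedule for which that bound vanishes makes ROVR sample uniformly in the limit, so its cumulative regret is linear.

\section{Conclusion}

For Mat\'ern kernels, screening keeps the queries of OVR near the optimum and yields sublinear cumulative regret without regularization.
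On finite domains, the regret is logarithmic, with a constant set by the number of MC samples.

\paragraph{Limitations and future work}
We prove no lower bound for continuous domains, and we do not claim that the exponent $1-1/\nu$ is tight.
Theorem~\ref{thm:matern} does not cover the squared exponential kernel.
It also excludes maximizers on the boundary of a box, because the ball in Theorem~\ref{thm:screen} then contains inputs that cannot be queried.
Theorem~\ref{thm:finite} is an almost sure limit; it does not give a finite-time bound or convergence in expectation.

\appendix

\section{Auxiliary Results}

This section works under Assumption~\ref{as:matern}. When we speak of polynomials, functions on the torus are regarded as periodic functions on $\RR^d$.

\begin{lemma}[Local polynomial approximation]\label{lem:poly}
For every ball $B$ of radius $h>0$, there is a bounded linear map $u\mapsto P_u$ from $H$ to the polynomials of degree at most $\lfloor\nu\rfloor$ such that $\sup_B|u-P_u|\le Ch^\nu\|u\|_H$.
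\end{lemma}
\begin{proof}
Let $n=\lfloor\nu\rfloor+1$.
In the Fourier representation of $u$, discard the frequencies $|\omega|>1/h$.
Replace each remaining exponential by its Taylor polynomial of degree $n-1$ at the center of $B$.
By the Cauchy--Schwarz inequality, the error on $B$ is at most
\[
\|u\|_H\Bigl(\int\min\{1,(h|\omega|)^{2n}\}\,a(\omega)^{-1}d\omega\Bigr)^{1/2}\le Ch^\nu\|u\|_H,
\]
because $a(\omega)^{-1}\le C|\omega|^{-2\nu-d}$ and $n>\nu$.
\end{proof}

\begin{lemma}[Posterior variance in a small cube]\label{lem:cell}
There is $c_*\in(0,r/4]$ such that, for every $\epsilon\in(0,1]$ and every cube $Q\subset\cX$ of side $h\le c_*\epsilon^{1/\nu}$, the following hold for any design.
\begin{itemize}
\item[(i)] If $z\in Q$ and $\sigma_t(z)\ge\epsilon/2$, then $\sigma_t^4(z)\le Ch^{-d}\int_Qk_t(y,z)^2dy$.
\item[(ii)] At most $C\epsilon^{-2}\log(T+2)$ rounds $t\le T$ have both $x_t\in Q$ and $\sigma_{t-1}(x_t)\ge\epsilon/2$.
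\end{itemize}
\end{lemma}
\begin{proof}
(i) Apply Lemma~\ref{lem:poly} to $u=k_t(\cdot,z)$.
All norms on polynomials of bounded degree on the unit cube are equivalent, so
\[
\sigma_t^2(z)=u(z)\le C\Bigl(h^{-d}\int_Qu^2\Bigr)^{1/2}+Ch^\nu\sigma_t(z).
\]
For small $c_*$, the last term is at most $\sigma_t^2(z)/2$.

(ii) Let $\mathbf K$ be the kernel matrix of the $n$ queries in question.
Discarding the other observations only increases variances, so
$n\log(1+\epsilon^2/(4\sigma^2))\le\log\det(I+\sigma^{-2}\mathbf K)$.
By Lemma~\ref{lem:poly} and duality, the vectors $k(\cdot,x)$ with $x\in Q$ lie within $Ch^\nu$ of a subspace of $H$ of dimension at most $C$.
Projecting onto this subspace and its orthogonal complement splits $\mathbf K$ into two positive semidefinite matrices.
One has rank at most $C$ and trace at most $n$, and the other has trace at most $Cnh^{2\nu}$.
Thus, the log determinant is at most $C\log(T+2)+Cnh^{2\nu}$.
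For small $c_*$, the second term is absorbed into the left-hand side.
\end{proof}

\begin{lemma}[Few cubes are nearly optimal]\label{lem:few}
Let $n\ge1$ and $j\ge2$ be integers, and partition $\cX$ into cubes of side $h=r2^{-j}$.
Let $N$ count the cubes containing a point at which $f\ge f(x^*)-ch^\nu/\sqrt n$, where $c$ is a sufficiently small constant. Then
\[
\Pr(N>4^de^3n)\le\bigl(4^d+2(r/h)^d\bigr)e^{-n/2}.
\]
\end{lemma}
\begin{proof}
Put $\epsilon=ch^\nu/\sqrt n$.
For each cube $Q$, let $3Q$ be the concentric cube of side $3h$.
Choose a smooth nonnegative bump $\psi_Q$ that equals $2\epsilon$ on $Q$ and vanishes outside $3Q$.
By scaling, we can arrange $\|\psi_Q\|_H\le C\epsilon h^{-\nu}\le n^{-1/2}$.
Let $\xi_Q\sim\mathcal N(0,\|\psi_Q\|_H^2)$ be the Paley--Wiener integral of $\psi_Q$ against $f$.
The event $F=\{\max_Q|\xi_Q|\le1\}$ fails with probability at most $2(r/h)^de^{-n/2}$.

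Divide the cubes into $4^d$ classes by their indices modulo four.
Within a class, the cubes $3Q$ are disjoint. Fix one class.
For a set $S$ of $n$ cubes in it, let $A_S$ be the set of paths that have an $\epsilon$-optimal point in every $Q\in S$, and let $\psi_S=\sum_{Q\in S}\psi_Q$.
If $g\in A_S$, then the maximum of $g+\psi_S$ over $3Q\cap\cX$ exceeds $\max_\cX g$ for $Q\in S$, and does not exceed it for the other cubes of the class.
Hence, $S$ can be recovered from $g+\psi_S$ as the $n$ cubes with the largest such maxima.
The sets $A_S+\psi_S$ are therefore disjoint.

Since $\|\psi_S\|_H^2\le n$, the Cameron--Martin formula gives
\[
\Pr(f\in A_S+\psi_S)=\EE\Bigl[\one_{A_S}(f)\exp\Bigl(-\sum_{Q\in S}\xi_Q-\tfrac12\|\psi_S\|_H^2\Bigr)\Bigr]\ge e^{-3n/2}\Pr(f\in A_S,\ F).
\]
Let $N'$ count the nearly optimal cubes in the class.
Summing over $S$ gives $\EE[\one_F\binom{N'}n]\le e^{3n/2}$.
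If $N'\ge e^3n$, then $\binom{N'}n\ge e^{3n}$, so $\Pr(N'\ge e^3n,\ F)\le e^{-3n/2}$.
A union bound over the classes finishes the proof.
\end{proof}

\section{Proof for Section~\ref{sec:screen}}\label{app:screen}

\begin{proof}[Proof of Theorem~\ref{thm:screen}]
Let $q=k_t(\cdot,z)$. For a smooth cutoff $\phi$, define
\[
D_\phi(u)=\|\phi u\|_H^2-\ip u{\phi^2u}_H .
\]
Expanding the squares shows that $D_{1-\phi}=D_\phi$.
The design terms in Eq.~\eqref{eq:ip} cancel in this difference, and $\ip q{\phi^2q}_t=\phi(z)^2q(z)$. Therefore,
\begin{equation}\label{eq:energy}
D_\phi(q)=\|\phi q\|_t^2\quad\text{if }\phi(z)=0,
\qquad
D_\phi(q)=\|(1-\phi)q\|_t^2\quad\text{if }\phi(z)=1.
\end{equation}

\paragraph{Step 1: rescaling}
Change variables by $y\mapsto(y-z)/\rho$ and multiply both inner products by $\rho^{2\nu}$.
Eq.~\eqref{eq:energy} and Lemma~\ref{lem:poly} remain valid with the same constants.
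Now $z=0$, the torus has period at least four, and $\ip uv_H=\ip u{\tilde a(-i\nabla)v}_{L^2}$, where $\tilde a(\omega)$ is a fixed multiple of $(\rho^2\omega_0^2+|\omega|^2)^p$.
Put
\[
G=\|q\|_{L^2(B(0,1))},\qquad \Theta=G+\int_{|y|>1}|q(y)|\,|y|^{-d-2p}dy .
\]

We use two properties of $\tilde a$, both uniform in $\rho$. First, for $\epsilon\in(0,1)$,
\begin{equation}\label{eq:symbol}
|\tilde a(\omega)-\tilde a(\omega')|\le\epsilon\sqrt{\tilde a(\omega)\tilde a(\omega')}+C\epsilon^{-2p}|\omega-\omega'|^{2p}.
\end{equation}
Indeed, $\tilde a^{1/(2p)}$ is Lipschitz.
If $|\omega-\omega'|$ is at most $c\epsilon$ times the smaller of its two values, the first term suffices. Otherwise, the second term bounds both $\tilde a(\omega)$ and $\tilde a(\omega')$.

Second, if $u,v\in H$ have supports at positive distance, then
\begin{equation}\label{eq:off}
|\ip uv_H|\le C\iint|u(y)|\,|v(y')|\,|y-y'|^{-d-2p}dy\,dy' .
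\end{equation}
Indeed, away from the origin, the inverse Fourier transform of $\tilde a$ on $\RR^d$ is a constant multiple of $|y|^{-d-2p}s^{p+d/2}K_{p+d/2}(s)$.
Here $s=\rho\omega_0|y|$, $K$ is the modified Bessel function, and the multiple is zero for integer $p$.
The function $s^{p+d/2}K_{p+d/2}(s)$ is bounded.
Periodization gives the same estimate on the torus.

\paragraph{Step 2: one pair of cutoffs}
Let $\phi$ and $\theta$ be smooth, $[0,1]$-valued, and supported in $B(0,1)$.
Suppose that $\theta=1$ within distance $\delta\le1$ of $\{0<\phi<1\}$.
Let $W_\phi=1+\int(1+|\omega|)^{2p}|\hat\phi|$.
This is bounded in terms of finitely many derivatives of $\phi$, uniformly in the period.
We claim that, for $\epsilon\in(0,1)$,
\begin{equation}\label{eq:onestep}
D_\phi(q)\le\epsilon\|\theta q\|_H^2+C\bigl(\epsilon^{-2p}W_\phi^{4p+2}+\delta^{-d-2p}\bigr)G\Theta .
\end{equation}

Write $q=u+v_1+v_0$, where $u=\theta q$, $v_1=(1-\theta)\phi q$, and $v_0=(1-\theta)(1-\phi)q$.
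Since $\phi v_1=v_1$ and $\phi v_0=0$,
\[
D_\phi(q)=D_\phi(u)-\ip{v_1}{(1-\phi)^2u}_H-\ip{v_0}{\phi^2q}_H .
\]
In each of the last two pairings, the supports are at distance at least $\delta$, and the second function is supported in $B(0,1)$.
By Eq.~\eqref{eq:off}, both are at most $C\delta^{-d-2p}G\Theta$ in absolute value.

For the first term, Young's convolution inequality and $\sqrt{\tilde a(\omega)}\le C(\sqrt{\tilde a(\omega')}+|\omega-\omega'|^p)$ give
\begin{equation}\label{eq:mult}
\|\phi v\|_H\le CW_\phi(\|v\|_H+\|v\|_{L^2})\qquad(v\in H).
\end{equation}
In Fourier variables, the form $\ip{\phi u}w_H-\ip u{\phi w}_H$ has kernel $(\tilde a(\omega)-\tilde a(\omega'))\hat\phi(\omega-\omega')$.
Take $w=\phi u$, and apply Eq.~\eqref{eq:symbol} with parameter $\epsilon'$, Young's inequality, and Eq.~\eqref{eq:mult}. We obtain
\[
|D_\phi(u)|\le\epsilon'W_\phi\|u\|_H\|\phi u\|_H+C(\epsilon')^{-2p}W_\phi G^2
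\le C\epsilon'W_\phi^2\|u\|_H^2+C(\epsilon')^{-2p}W_\phi^2G^2 .
\]
The choice $\epsilon'=\epsilon/(CW_\phi^2)$ proves Eq.~\eqref{eq:onestep}.

\paragraph{Step 3: iteration over annuli}
For $j\ge0$, let $A_j=\{y:\bigl||y|-1/2\bigr|\le1/4-2^{-j-3}\}$.
Choose a cutoff $\theta_j$ that equals one on $A_j$, vanishes at distance at least $2^{-j-5}$ from $A_j$, and has $W_{\theta_j}\le C^{j+1}$.
Put $E_j=\|\theta_jq\|_H^2$.
Since $\theta_j(0)=0$, Eqs.~\eqref{eq:energy} and \eqref{eq:onestep}, with $(\phi,\theta,\delta)=(\theta_j,\theta_{j+1},2^{-j-5})$, give
\[
E_j\le\epsilon E_{j+1}+C\epsilon^{-2p}C_1^jG\Theta,
\]
where $C_1\ge1$ does not depend on $\epsilon$.
After enlarging $C_1$, Eq.~\eqref{eq:mult} also gives $E_j\le C_1^{j+1}(\|q\|_H+\|q\|_{L^2})^2$.
Take $\epsilon=1/(2C_1)$ and iterate.
Then $\epsilon^jE_j\to0$ and the remaining series is geometric, so $E_0\le CG\Theta$.

\paragraph{Step 4: the exterior}
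Let $\phi$ equal one on $B(0,7/16)$ and vanish outside $B(0,9/16)$. Put $w=(1-\phi)q$.
Eqs.~\eqref{eq:energy} and \eqref{eq:onestep}, with $\theta=\theta_0$, together with Step 3 give $\|w\|_t^2\le CG\Theta$.

For $R\ge1$, apply Lemma~\ref{lem:poly} to $w$ on $B(0,R)$.
Because $w$ vanishes on $B(0,7/16)$, we have $|P_w|\le CR^\nu\|w\|_H$ there.
Because $P_w$ has degree at most $\nu$, it follows that $|P_w|\le CR^{2\nu}\|w\|_H$ on $B(0,R)$.
Hence, $|q(y)|=|w(y)|\le C|y|^{2\nu}\|w\|_t$ for $|y|\ge1$.
As $2p=2\nu+d$, this yields $\Theta\le G+C\|w\|_t$, and thus $\|w\|_t\le CG$.

In the original variables, this says that $\|w\|_t^2\le C\rho^{-2\nu-d}\int_{B(z,\rho)}q^2$.
Finally, $q(x)^2=w(x)^2\le\sigma_t^2(x)\|w\|_t^2$.
\end{proof}

\section{Proof for Section~\ref{sec:matern}}\label{app:matern}

Let $T$ be large, $L=\log T$, $\bar\nu=\min\{\nu,2\}$, and $s_t=\sigma_{t-1}(x_t)$.
We write $A\lesssim A'$ for $A\le CL^CA'$.

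Applying $|u(x)|\le\sigma_t(x)\|u\|_t$ to $u=k(\cdot,x)$ shows that every posterior STD up to round $T$ lies in $[(1+T/\sigma^2)^{-1/2},1]$.
We say that such an STD has \emph{level} $\epsilon\in\{1,1/2,1/4,\dots\}$ if it lies in $(\epsilon/2,\epsilon]$.
There are $O(L)$ levels.
For each level, partition $\cX$ into congruent cubes, called \emph{$\epsilon$-cells}, whose side $r2^{-j}$ lies in $(c_*\epsilon^{1/\nu}/2,c_*\epsilon^{1/\nu}]$.

\paragraph{A regularity event}
Let $\beta=C\sqrt L$. Let $\cE$ be the event that, for all $t\le T$, each $g\in\{f,g_{t,1},\dots,g_{t,M_t}\}$ satisfies the following.
\begin{itemize}
\item[(R1)] $|g|\le\beta$ and $|g-\mu_{t-1}|\le\beta\sigma_{t-1}$ on $\cX$.
\item[(R2)] $|g(y+u)+g(y-u)-2g(y)|\le CLh^{\bar\nu}$ whenever $y\pm u\in\cX$ and $h\ge\max\{|u|,T^{-1/\nu}\}$.
\item[(R3)] For each $h=r2^{-j}\ge T^{-1/\nu}$, at most $CL$ cubes in the partition of side $h$ contain a point at which $g\ge\max_\cX g-ch^\nu/\sqrt L$.
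\end{itemize}
For suitable constants, $\Pr(\cE^c)\le T^{-4}$.
To see this, note that there are polynomially many pairs $(g,\cD_{t-1})$, each distributed as $(f,\cD_{t-1})$.
Property (R3) follows from Lemma~\ref{lem:few} with $n$ a large multiple of $L$.

For (R1) and (R2), we use Dudley's entropy bound and the Borell--TIS inequality.
Consider a centered GP on a fixed bounded Euclidean set, with variances at most one and a canonical metric that is H\"older with constant $T^{O(1)}$.
Its absolute supremum is at most $C\sqrt L$ outside an event whose probability is any prescribed negative power of $T$.
This applies to $f$.
It applies conditionally to $(f-\mu_{t-1})/\sigma_{t-1}$, because conditioning reduces the variances of increments.
It also applies, for dyadic $h$, to the second differences divided by $Ch^{\bar\nu}\sqrt L$, because their variances are at most $C\int\min\{1,(h|\omega|)^4\}a(\omega)^{-1}d\omega\le CLh^{2\bar\nu}$.

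Call $z$ \emph{plausible} in round $t$ if $\mu_{t-1}(z)+\beta\sigma_{t-1}(z)\ge\max_\cX(\mu_{t-1}-\beta\sigma_{t-1})$.
On $\cE$, every $z_{t,m}$ is plausible.
Moreover, if $g$ satisfies (R1) and has maximizer $z_g$, then every plausible $z$ satisfies
\begin{equation}\label{eq:plausible}
g(z_g)-g(z)\le2\beta\bigl(\sigma_{t-1}(z_g)+\sigma_{t-1}(z)\bigr).
\end{equation}
We use (R3) in the following form.
\begin{itemize}
\item[(R3$'$)] If $\epsilon$ is a level and $1\le\Lambda\lesssim1$, then the $(\Lambda\epsilon)^{1/\nu}$-neighborhood of $\{g\ge\max_\cX g-\Lambda\epsilon\}$ meets $\lesssim1$ $\epsilon$-cells.
\end{itemize}
This follows by applying (R3) with $h$ of order $(\Lambda\epsilon\sqrt L)^{1/\nu}$ and subdividing. If this $h$ exceeds $r$, the total number of $\epsilon$-cells is already $\lesssim1$.

\paragraph{The boundary}
Put $\eta=1/L$ and $\eta'=\eta/(4\beta)$.
Let $\cC_t$ be the event that every plausible $z$ with $\sigma_{t-1}(z)\le\eta'$ satisfies $B(z,\eta)\subset\cX$.
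This event is determined by $\cD_{t-1}$, and it always holds on the torus.

\begin{lemma}[Location of the query]\label{lem:local}
On $\cE$, the following hold for every $t\le T$.
\begin{itemize}
\item[(i)] $S_t:=M_t^{-1}\sum_m\sigma_{t-1}(z_{t,m})\lesssim s_t$.
\item[(ii)] If $\cC_t$ also holds, then some sample $z=z_{t,m}$, with path $g=g_{t,m}$, satisfies
\[
\sigma_{t-1}(z)\lesssim s_t,\qquad|x_t-z|\lesssim s_t^{1/\nu},\qquad g(z)-g(x_t)\lesssim s_t^{\bar\nu/\nu}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Group the samples first by the level $\epsilon$ of their STD and then by their $\epsilon$-cell.
By Eq.~\eqref{eq:plausible}, all samples of level $\epsilon$ are $4\beta\epsilon$-optimal for the path of any one of them.
By (R3$'$), the number of nonempty groups is therefore at most some deterministic $J\lesssim1$.
For a group $\cG$ of level $\epsilon_\cG$, counting samples with multiplicity, define
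\[
b_\cG(y)=\frac1{M_t}\sum_{z\in\cG}\frac{k_{t-1}(y,z)^2}{\sigma_{t-1}(z)},
\qquad
S_\cG=\frac1{M_t}\sum_{z\in\cG}\sigma_{t-1}(z)\le\epsilon_\cG .
\]
Let $b=\sum_\cG b_\cG$ and $\bar b=\max_\cX b>0$.
Eq.~\eqref{eq:gain} gives $b/(2(1+\sigma^2))\le\Gamma_t\le b/\sigma^2$, so $b(x_t)\ge c\bar b$.
Lemma~\ref{lem:cell}(i), summed over the group, and the Cauchy--Schwarz inequality respectively give
\begin{equation}\label{eq:group}
c\,\epsilon_\cG^2S_\cG\le\bar b,\qquad b_\cG(x_t)\le s_t^2S_\cG .
\end{equation}

(i) Choose a group with $S_\cG\ge S_t/J$.
By Eq.~\eqref{eq:group}, $c\epsilon_\cG^2S_t/J\le\bar b\le Cb(x_t)\le Cs_t^2S_t$.
Thus, $S_t\le J\epsilon_\cG\le CJ^{3/2}s_t$.

(ii) Choose instead a group with $b_\cG(x_t)\ge c\bar b/J$, and take any $z\in\cG$.
Eq.~\eqref{eq:group} gives $\epsilon_\cG^2\le CJs_t^2$, which proves the first claim.
Set $\rho=(C_2Js_t^2)^{1/(2\nu)}$, where $C_2$ is a large constant. Then $\rho$ exceeds the diameter of the group's cell.

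If $2\rho>\eta$ or $\epsilon_\cG>\eta'$, then $1\lesssim s_t$.
The other two claims then follow from the boundedness of $\cX$ and from $|g|\le\beta$.
Otherwise, $\cC_t$ implies $B(z,2\rho)\subset\cX$.
Suppose that $|x_t-z|\ge2\rho$.
Every $z'\in\cG$ then satisfies $|x_t-z'|\ge\rho$ and $B(z',\rho)\subset B(z,2\rho)$.
Theorem~\ref{thm:screen} gives
\[
b_\cG(x_t)\le\frac{Cs_t^2}{\rho^{2\nu+d}}\int_{B(z,2\rho)}b_\cG(y)\,dy\le\frac{C\bar b}{C_2J}.
\]
For large $C_2$, this contradicts the choice of $\cG$. Hence, $|x_t-z|<2\rho$.
The reflected point $2z-x_t$ lies in $\cX$ and $z$ maximizes $g$, so (R2) gives
\[
g(z)-g(x_t)\le2g(z)-g(x_t)-g(2z-x_t)\lesssim\rho^{\bar\nu}\lesssim s_t^{\bar\nu/\nu}.\qedhere
\]
\end{proof}

\begin{lemma}[Realized information gain]\label{lem:info}
We have $\EE\sum_{t\le T}\one_{\cC_t}s_t^2\lesssim1$.
\end{lemma}
\begin{proof}
Fix $1\le\Lambda\lesssim1$ such that $S_t\le\Lambda s_t$ on $\cE$.
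Call round $t$ \emph{counted} if $\cC_t$ holds and $\sigma_{t-1}(x^*)\le2\Lambda s_t$.

On $\cE$, consider the counted rounds in which $s_t$ has level $\epsilon$.
By Eq.~\eqref{eq:plausible}, the sample $z$ in Lemma~\ref{lem:local}(ii) satisfies $f(x^*)-f(z)\lesssim\epsilon$. It also satisfies $|x_t-z|\lesssim\epsilon^{1/\nu}$.
By (R3$'$) for $f$, all these queries lie in $\lesssim1$ $\epsilon$-cells.
By Lemma~\ref{lem:cell}(ii), there are $\lesssim\epsilon^{-2}$ of them.
Summing over the levels and using $\Pr(\cE^c)\le T^{-4}$ gives
\begin{equation}\label{eq:counted}
\EE\sum_{t\le T}s_t^2\one\{t\text{ is counted}\}\lesssim1 .
\end{equation}

Let $m_t$ be a conditional median of $\sigma_{t-1}(x^*)$ given $\cD_{t-1}$, and put $Y_t=\one_{\cC_t}s_t^2\one\{2\Lambda s_t\ge m_t\}$.
Given $\cD_{t-1}$, the variable $Y_t$ is independent of $f$. Therefore,
\[
\EE Y_t\le2\EE\bigl[Y_t\one\{\sigma_{t-1}(x^*)\le m_t\}\bigr]\le2\EE\bigl[s_t^2\one\{t\text{ is counted}\}\bigr].
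\]
With conditional probability at least $1/2$, at least half of the samples have STD at least $m_t$.
In that case, $S_t\ge m_t/2$, and so $2\Lambda s_t\ge m_t$ on $\cE$.
Thus, $\EE[\one_{\cC_t}(m_t/(2\Lambda))^2]\le2\EE Y_t+2\Pr(\cE^c)$.
Since $\one_{\cC_t}s_t^2\le Y_t+\one_{\cC_t}(m_t/(2\Lambda))^2$, Eq.~\eqref{eq:counted} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
On $\cE\cap\cC_t$, take $z$ and $g$ from Lemma~\ref{lem:local}(ii).
By (R1) and $g(x^*)\le g(z)$,
\[
f(x^*)-f(x_t)\le2\beta\sigma_{t-1}(x^*)+g(z)-g(x_t)+2\beta s_t\lesssim\sigma_{t-1}(x^*)+s_t^{\bar\nu/\nu}.
\]
Given $\cD_{t-1}$, each sample has the law of $x^*$. Hence, Lemma~\ref{lem:local}(i) gives
\[
\EE[\one_{\cC_t}\sigma_{t-1}(x^*)]=\EE[\one_{\cC_t}S_t]\lesssim\EE[\one_{\cC_t}s_t]+T^{-4}.
\]
The regret on $\cE^c$ contributes $O(1/T)$, by the Cauchy--Schwarz inequality and $\EE\sup_\cX|f|^2<\infty$.
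Using $s_t\le s_t^{\bar\nu/\nu}$, H\"older's inequality, and Lemma~\ref{lem:info}, we obtain
\begin{equation}\label{eq:regret}
\EE\sum_{t\le T}\one_{\cC_t}\bigl(f(x^*)-f(x_t)\bigr)\lesssim T^{1-\bar\nu/(2\nu)}=T^\chi .
\end{equation}
On the torus, this and Lemma~\ref{lem:info} prove (a).

For (b), let $\mathcal I_T$ be the event that every $\eta$-optimal point $z$ of $f$ satisfies $B(z,\eta)\subset\cX$.
Since $f$ is continuous and $x^*$ is unique, $\Pr(x^*\in(0,r)^d,\ \mathcal I_T^c)\to0$.

Let $t_0=\lceil\sqrt T\rceil$, and take a level $\epsilon$ of order $t_0^{-1/(3+d/\nu)}$.
Summing Lemma~\ref{lem:cell}(ii) over all $\epsilon$-cells shows that $\lesssim\epsilon^{-2-d/\nu}$ rounds have $s_t\ge\epsilon/2$.
Thus, $t_0^{-1}\sum_{t\le t_0}s_t\lesssim\epsilon$.
Posterior STDs decrease with $t$, so Lemma~\ref{lem:local}(i) gives
\[
\EE\sigma_{t_0}(x^*)\le t_0^{-1}\sum_{t\le t_0}\EE S_t\lesssim\epsilon .
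\]
Hence, $\Pr(\sigma_{t_0}(x^*)>\eta')\to0$.
On $\cE\cap\mathcal I_T\cap\{\sigma_{t_0}(x^*)\le\eta'\}$, Eq.~\eqref{eq:plausible} shows that $\cC_t$ holds for all $t_0<t\le T$, and the first $t_0$ rounds cost at most $2\beta t_0$.
Markov's inequality applied to Eq.~\eqref{eq:regret}, with one extra factor $L$, proves (b).
\end{proof}

\section{Proof for Section~\ref{sec:finite}}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $K=|\cX|$, and let $\mathbf K$ be the kernel matrix.
In round $t$, abbreviate $N_x=N_x(t-1)$ and $N_*=N_{x^*}$.
Let $\pi_x$ be the probability that a posterior path is maximized at $x$, and let $\hat\pi_x$ be the fraction of MC samples equal to $x$.
All limits below hold almost surely.
We use L\'evy's form of the Borel--Cantelli lemma: adapted events occur infinitely often exactly when the sum of their conditional probabilities diverges.

\paragraph{Step 1: every input is queried infinitely often}
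Suppose that the set $F$ of inputs queried finitely often is nonempty.
By the strong law of large numbers, the posterior converges to a Gaussian law that is degenerate outside $F$ and nondegenerate on $F$.
For $z\in F$, both $\pi_z$ and $\sigma_{t-1}(z)$ therefore stay bounded away from zero.
The event $\hat\pi_z\ge\pi_z/2$ has conditional probability at least $\pi_z/2$, so it occurs infinitely often.
In those rounds, $\Gamma_t(z)$ is bounded away from zero.
For $x\notin F$, Eq.~\eqref{eq:gain} gives $\Gamma_t(x)\le C\sigma_{t-1}^2(x)\to0$, and eventually $\sigma_{t-1}(x)<\sigma_{t-1}(z)$.
Hence, both OVR and ROVR query $F$ infinitely often, a contradiction.

\paragraph{Step 2: the AF and the posterior probabilities}
By Step 1, $\mu_t\to f$.
With $\mathbf D=\sigma^2\mathrm{diag}(1/N_x)$, the posterior covariance is $\mathbf D-\mathbf D(\mathbf K+\mathbf D)^{-1}\mathbf D$. Thus,
\[
\sigma_{t-1}^2(x)\sim\sigma^2/N_x,\qquad k_{t-1}(x,z)=O\bigl(1/(N_xN_z)\bigr)\quad(x\ne z).
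\]
The gain in Eq.~\eqref{eq:gain} is therefore $(1+o(1))\sigma N_x^{-3/2}/2$ for $z=x$, and $O(N_x^{-2}N_z^{-3/2})$ otherwise.
Putting $I_x=\hat\pi_xN_x^{-3/2}$, we obtain
\begin{equation}\label{eq:index}
\Gamma_t(x)=\tfrac\sigma2I_x+o\bigl(\max_zI_z\bigr),\qquad \Gamma_t(x)=O(N_x^{-3/2}).
\end{equation}
In particular, OVR eventually always satisfies
\begin{equation}\label{eq:choice}
I_{x_t}\ge\tfrac12\max_zI_z\ge t^{-3/2}/(2K).
\end{equation}

For $x\ne x^*$, let $n_x=2\sigma^2/\Delta_x^2$. We claim that
\begin{equation}\label{eq:pi}
\frac{1-o(1)}{n_x(1/N_x+1/N_*)}\le-\log\pi_x\le(1+o(1))\frac{N_x}{n_x}.
\end{equation}
The left inequality is the Gaussian tail bound for the event $g(x)\ge g(x^*)$, where $g$ is a posterior path.
For the right inequality, fix $\delta>0$ and condition on $g(x)\in[f(x^*)+\delta,f(x^*)+2\delta]$.
This event has probability at least $\exp(-(1+o(1))N_x(\Delta_x+2\delta)^2/(2\sigma^2))$.
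Given such a value, the mean of every other $g(z)$ moves by $O(1/N_z)$, and its variance tends to zero.
Thus, $x$ is the maximizer with conditional probability tending to one. Letting $\delta\to0$ proves the claim.

\paragraph{Step 3: proof of (b)}
Fix $\epsilon>0$, and suppose that $N_x\ge(1+\epsilon)t/K$.
By Eq.~\eqref{eq:index},
\[
\frac{\Gamma_t(x)}{c_t\sigma_{t-1}(x)}=O\Bigl(\frac1{tc_t}\Bigr)\to0 .
\]
Some $z$ has $N_z\le t/K$, and its bonus is at least $\sqrt{1+\epsilon}-o(1)$ times that of $x$.
Hence, $x$ is not selected when $t$ is large.
Thus, $\limsup N_x(T)/T\le1/K$ for all $x$. These ratios sum to one, which proves (b).

\paragraph{Step 4: OVR queries $x^*$ in a positive fraction of rounds}
Call a round \emph{typical} if $\hat\pi_x\le2K\pi_x$ for all $x\ne x^*$.
By Markov's inequality, each round is typical with conditional probability at least $1/2$.
By Azuma's inequality, typical rounds have lower density at least $1/2$.

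In a late typical round, $\hat\pi_{x^*}\ge1/2$.
If $x\ne x^*$ is selected in such a round, Eq.~\eqref{eq:choice} gives $8K\pi_x\ge(N_x/N_*)^{3/2}$.
Since $\pi_x\to0$, this implies both $N_x\le N_*$ and $\pi_x\ge t^{-3/2}/(8K)$.
Eq.~\eqref{eq:pi} then gives $N_x=O(\log t)$.
Thus, all but $O(\log t)$ typical rounds up to $t$ select $x^*$, and eventually $N_*\ge t/3$.

\paragraph{Step 5: the upper bound in (a)}
Fix $x\ne x^*$ and a small $\epsilon>0$.
Consider a late round with $N_x\ge(\lambda+3\epsilon)n_x\log t$.
Eq.~\eqref{eq:pi} and Step 4 give $\pi_x\le t^{-\lambda-2\epsilon}$.
By Eq.~\eqref{eq:choice}, selecting $x$ requires $\hat\pi_x\ge t^{-3/2}/(2K)$.
\begin{itemize}
\item If $\kappa<3/2$, at least one sample must equal $x$. This has conditional probability at most $M_t\pi_x\le t^{-1-\epsilon}$.
\item If $\kappa>3/2$, at least $j_t=\lceil M_tt^{-3/2}/(2K)\rceil$ samples must equal $x$, and $j_t\to\infty$. This has conditional probability at most $(eM_t\pi_x/j_t)^{j_t}\le(2eKt^{-2\epsilon})^{j_t}$. It is impossible if $M_t=\infty$.
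\end{itemize}
Both bounds are summable, so $x$ is selected in only finitely many such rounds.
Hence, $\limsup N_x(T)/\log T\le\lambda n_x$.
In particular, there are $O(\log T)$ suboptimal queries up to round $T$.

\paragraph{Step 6: the lower bound in (a)}
Consider a late round with $N_x\le(\lambda-3\epsilon)n_x\log t$.
Then $\pi_x\ge t^{-\lambda+2\epsilon}$ by Eq.~\eqref{eq:pi}, while $I_{x^*}\le(t/3)^{-3/2}$.
\begin{itemize}
\item If $\kappa<3/2$, some sample equals $x$ with conditional probability at least $\frac12\min\{1,M_t\pi_x\}\ge t^{-1+\epsilon}$. In that case, $I_x\ge t^{-\kappa-o(1)}>2I_{x^*}$.
\item If $\kappa>3/2$, then $M_t\pi_x\to\infty$. By Chebyshev's inequality, $\hat\pi_x\ge\pi_x/2$ with conditional probability at least $1/2$. In that case, $I_x\ge t^{-3/2+\epsilon}>2I_{x^*}$.
\end{itemize}
By Eq.~\eqref{eq:choice}, some suboptimal input is therefore queried with conditional probability at least $t^{-1+\epsilon}$.

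Suppose that $N_x(T)\le(\lambda-4\epsilon)n_x\log T$ for infinitely many $T$.
For large such $T$, the preceding bound applies throughout $(T/2,T]$, so these conditional probabilities sum to at least $u=T^\epsilon/2$.
For adapted indicators $Z_t$ with conditional means $P_t$, the process $\exp(\sum_t((1-e^{-1})P_t-Z_t))$ is a supermartingale.
Hence, on any fixed window,
\[
\Pr\Bigl(\sum_tP_t\ge u,\ \sum_tZ_t\le u/2\Bigr)\le e^{-u/8}.
\]
This is summable over $T$.
Thus, infinitely many windows $(T/2,T]$ contain at least $T^\epsilon/4$ suboptimal queries, which contradicts Step 5.
We conclude that $N_x(T)/\log T\to\lambda n_x$.
The regret limit follows from $R_T=\sum_x\Delta_xN_x(T)$.
\end{proof}

\end{document}
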